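# An Elementary Proof of Asymptotic Normality for the Tail Copula Correlation Estimator

Claude

*Autonomous unpublished manuscript*

## Summary

Klüppelberg and Kuhn (2006) estimate the correlation matrix of an elliptical copula from extreme observations, by inverting the empirical tail copula twice and averaging over directions. We give an elementary proof that this estimator is asymptotically normal. The setting is theirs: iid data with continuous margins, a regularly varying generating variable, correlations in $(-1,1)$, a second order condition with negligible bias, and integrable weights, the second of which may be any bounded weight function. We linearize in one direction at a time, using monotonicity and Chebyshev's inequality, and finish with Lindeberg's theorem. No functional limit theorem is used.

One hypothesis must be added to the printed theorem: if some correlation is nonpositive, the weight used for the tail index has to vanish near the axes. We show that otherwise the estimator is undefined with probability bounded away from zero.

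*Keywords:* asymptotic normality, copula structure analysis, elliptical copula, rank statistics, regular variation, tail copula.

## 1 Introduction

Copula structure analysis fits a parametric structure, such as a factor model, to the correlation matrix of an elliptical copula. Its $\chi^2$-tests require an asymptotically normal estimator of that matrix. For Kendall's tau this follows directly from the theory of $U$-statistics. For an estimator based on extremes it is Theorem 4.16 of Klüppelberg and Kuhn (2006), hereafter KK, which is the main result of that paper and the subject of this one. The estimator builds on Klüppelberg, Kuhn, and Peng (2007, 2008); see Krajina (2012) and Haug, Klüppelberg, and Kuhn (2015) for later work on this model.

KK start from a functional central limit theorem for the empirical tail copula, a $d$-dimensional extension of a result of Schmidt and Stadtmüller (2006). They then apply the delta method for Hadamard differentiable maps. Functional limit theorems of this type go back to Huang (1992). Einmahl, Krajina, and Segers (2012) prove one in arbitrary dimension, and Bücher, Choi, Effertz, and Volgushev (2026) give uniform linearizations with finite sample bounds.

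Much less is needed here. Since the estimator is an average over directions, a linearization in each *fixed* direction suffices, provided that the error has bounded second moment. The linearization comes from the monotonicity argument that Ghosh (1971) used for sample quantiles, and the moment bound comes from a counting inequality. What remains is a sum of independent bounded vectors. Tightness of processes, maximal inequalities and differentiation in function spaces all drop out.

The proof in KK also uses positive lower bounds on two derivatives of the tail copula. These bounds hold only for positive correlations, and in that case our proof is complete in Sections 4.1–4.3. For nonpositive correlations the printed theorem is false in general, and we identify the missing hypothesis exactly. One further estimate, in Section 4.4, then covers all the remaining cases.

Section 2 describes the model. Section 3 defines the estimator and states the results. All proofs are given in Section 4.

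## 2 Preliminaries

**Definition 2.1.** Let $\mathbf R=(\rho_{ij})=\mathbf M\mathbf M^T$ be a $d\times d$ correlation matrix, $d\ge2$, with $|\rho_{ij}|<1$ for $i\ne j$. Let $\boldsymbol U$ be uniform on a unit sphere and independent of $G>0$. The copula of $\boldsymbol Z=G\mathbf M\boldsymbol U$ is the *elliptical copula* $\mathcal{EC}_d(\mathbf R,G)$. We write $G\in RV_{-\alpha}$ if $P(G>cu)/P(G>u)\to c^{-\alpha}$ as $u\to\infty$ for every $c>0$.

The components of $\boldsymbol Z$ share a continuous survival function $\bar H$. If $\boldsymbol X$ has this copula and continuous margins $F_i$, then $(1-F_i(X_i))_i$ is distributed as $(\bar H(Z_i))_i$. Projecting $\boldsymbol U$ onto the plane spanned by two rows of $\mathbf M$ gives
$$(Z_i,Z_j)=G_0\big(\cos\Phi,\cos(\psi-\Phi)\big),\qquad \psi=\arccos\rho_{ij},\tag{2.1}$$
where $\Phi$ is uniform on the circle and independent of $G_0>0$.

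If $G\in RV_{-\alpha}$, the *tail copula*
$$\lambda^{\boldsymbol X}(\boldsymbol x)=\lim_{t\downarrow0}t^{-1}P\big(1-F_i(X_i)\le tx_i\text{ for all }i\big)\tag{2.2}$$
exists on $(0,\infty]^d\setminus\{\boldsymbol\infty\}$; compare Hult and Lindskog (2002). Indeed, dominated convergence gives $P(GY>u)/P(G>u)\to EY^\alpha$ for bounded $Y\ge0$ independent of $G$. Taking $Y=(\mathbf M\boldsymbol U)_1^+$ shows that $\bar H(ux^{-1/\alpha})\sim x\bar H(u)$. Taking $Y=\min_{i:x_i<\infty}x_i^{1/\alpha}(\mathbf M\boldsymbol U)_i^+$ and $t=\bar H(u)$ then gives the limit, because copulae are Lipschitz continuous.

The bivariate margins of $\lambda^{\boldsymbol X}$ are described by the following function. We write it as a minimum, in the spirit of the angular decomposition of Owen (1956).

**Definition 2.2.** For $a>0$ let $f_a$ be the probability density on $(-\pi/2,\pi/2)$ proportional to $\cos^a$, and put $S_a(\varphi)=\int_\varphi^{\pi/2}f_a$. For $x,y>0$, $r\in[-1,1]$ and $\psi=\arccos r$, define
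$$\lambda(x,y,a,r)=\min_{\psi-\pi/2\le\varphi\le\pi/2}\big\{xS_a(\varphi)+yS_a(\psi-\varphi)\big\}.\tag{2.3}$$
Further, let $L(r)=-\ln r$ for $r>0$ and $L(r)=\infty$ for $r\le0$.

The function $\lambda$ is homogeneous of order one in $(x,y)$ and is at most $x\wedge y$. It equals $0$ at $r=-1$ and $x\wedge y$ at $r=1$. Subscripts on $\lambda$ denote partial derivatives.

**Lemma 2.3.** *Let $|r|<1$.*

*(i) The minimum in (2.3) is attained at $\varphi_1$, where, with $\varphi_2=\psi-\varphi_1$,*
$$\tan\varphi_1=\frac{(x/y)^{1/a}-r}{\sqrt{1-r^2}},\qquad \tan\varphi_2=\frac{(y/x)^{1/a}-r}{\sqrt{1-r^2}}.$$
*Thus $\lambda$ is the function in (4.3) of KK. It is smooth and positive, with $\lambda_x=S_a(\varphi_1)$ and $\lambda_y=S_a(\varphi_2)$.*

*(ii) $\lambda_r>0$, and $\lambda_a<0$ whenever $|\ln(x/y)|\le aL(r)$.*

*(iii) For $x^2+y^2=2$ and $m=x\wedge y$ we have $cm\le\lambda_r\le Cm$ and $|\lambda_a|\le C\sqrt m$, with positive constants that are locally uniform in $(a,r)$.*

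The monotonicity in $a$ goes back to Klüppelberg, Kuhn, and Peng (2008); we include a short proof. We also use two standard facts.

**(F1)** Suppose random functions are nondecreasing in each argument and converge in probability, at each point, to a continuous deterministic function. Then they converge uniformly on compact sets, in probability. This follows by comparison with a finite grid.

**(F2)** Suppose $f>0$ is measurable and $f(ct)/f(t)$ has a positive finite limit for every $c>0$, as $t\to0$ or as $t\to\infty$. Then the limit is $c^\kappa$ for some index $\kappa$, and the convergence is locally uniform in $c$. For every $\varepsilon>0$, Potter's bound $f(ct)/f(t)\le2\max(c^{\kappa+\varepsilon},c^{\kappa-\varepsilon})$ holds once $t$ and $ct$ are close enough to the limit point. See Bingham, Goldie, and Teugels (1989, Theorems 1.4.1, 1.5.2 and 1.5.6).

## 3 Methodology

### 3.1 The estimator

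For $\theta\in(0,\pi/2)$ put
$$(x_\theta,y_\theta)=\sqrt2(\cos\theta,\sin\theta),\qquad m(\theta)=x_\theta\wedge y_\theta,\qquad \ell(\theta)=|\ln\tan\theta|.$$
We abbreviate $\lambda(\theta,a,r)=\lambda(x_\theta,y_\theta,a,r)$ and write $\langle f\rangle_{E,\omega}=\omega(E)^{-1}\int_Ef\,d\omega$. Given a sample $\boldsymbol X_1,\dots,\boldsymbol X_n$ with empirical margins $\widehat F_i$, let
$$\widehat\lambda_{ij}(\theta)=\frac1k\sum_{l=1}^nI\Big(1-\widehat F_i(X_{li})\le\frac kn x_\theta,\ 1-\widehat F_j(X_{lj})\le\frac kn y_\theta\Big).$$
Let $\widehat\tau_{ij}$ be the empirical Kendall's tau and $\widehat\rho^\tau_{ij}=\sin(\pi\widehat\tau_{ij}/2)$. Let $W$ and $W^*$ be two weight measures on $(0,\pi/2)$. The next two definitions restate Definitions 4.13 and 4.15 of KK.

**Definition 3.1.** Put $a_0(\theta)=\ell(\theta)/L(\widehat\rho^\tau_{ij})$ and
$$\widehat Q_{ij}=\{\theta:\widehat\lambda_{ij}(\theta)<\lambda(\theta,a_0(\theta),\widehat\rho^\tau_{ij})\},$$
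where the value at $a=0$ is a limit. For $\theta\in\widehat Q_{ij}$ let $\widetilde\alpha_{ij}(\theta)$ be the solution $a>a_0(\theta)$ of $\lambda(\theta,a,\widehat\rho^\tau_{ij})=\widehat\lambda_{ij}(\theta)$. Define
$$\widehat Q^*_{ij}=\{\theta:\ell(\theta)<(1-k^{-1/4})\,\widetilde\alpha_{ij}(\pi/4)L(\widehat\rho^\tau_{ij})\},$$
$$\widehat\alpha=\binom d2^{-1}\sum_{i<j}\langle\widetilde\alpha_{ij}\rangle_{\widehat Q_{ij}\cap\widehat Q^*_{ij},\,W}.$$

**Definition 3.2.** Put
$$\widehat U_{ij}=\{\theta:\widehat\lambda_{ij}(\theta)<\lambda(\theta,\widehat\alpha,e^{-\ell(\theta)/\widehat\alpha})\}.$$
For $\theta\in\widehat U_{ij}$ let $\widetilde\rho_{ij}(\theta)$ be the solution $r\in[-1,1]$ of $\lambda(\theta,\widehat\alpha,r)=\widehat\lambda_{ij}(\theta)$. Define
$$\widehat U^*_{ij}=\{\theta:\ell(\theta)<(1-k^{-1/4})\,\widehat\alpha L(\widetilde\rho_{ij}(\pi/4))\},$$
$$\widehat\rho^\lambda_{ij}=\langle\widetilde\rho_{ij}\rangle_{\widehat U_{ij}\cap\widehat U^*_{ij},\,W^*}.$$

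Both random domains of integration estimate the interval
$$I_{ij}=\{\theta:\ell(\theta)<\alpha L(\rho_{ij})\},$$
which KK call $Q^*_{ij}$ and $U^*_{ij}$. It is bounded away from $0$ and $\pi/2$ if $\rho_{ij}>0$. Otherwise it is all of $(0,\pi/2)$.

### 3.2 Asymptotic normality

For a function $F$ on $(0,\infty]^d\setminus\{\boldsymbol\infty\}$, let $F_{ij}$ and $F_i$ be its margins, obtained by setting the other arguments to $\infty$. With the derivatives of $\lambda$ evaluated at $(x_\theta,y_\theta,\alpha,\rho_{ij})$, define the linear maps
$$\widetilde F_{ij}(\theta)=F_{ij}(x_\theta,y_\theta)-\lambda_xF_i(x_\theta)-\lambda_yF_j(y_\theta),$$
$$\mathcal A(F)=\binom d2^{-1}\sum_{i<j}\Big\langle\frac{\widetilde F_{ij}}{\lambda_a}\Big\rangle_{I_{ij},W},\qquad 
\mathcal R_{ij}(F)=\Big\langle\frac{\widetilde F_{ij}-\lambda_a\mathcal A(F)}{\lambda_r}\Big\rangle_{I_{ij},W^*}.\tag{3.1}$$
Let $B$ be a centered Gaussian field with $EB(\boldsymbol x)B(\boldsymbol y)=\lambda^{\boldsymbol X}(\boldsymbol x\wedge\boldsymbol y)$. Integrals of $B$ are taken in mean square.

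**Theorem 3.3.** *Assume the following.*

*(C1) The $\boldsymbol X_l$ are iid with continuous margins and copula $\mathcal{EC}_d(\mathbf R,G)$, where $G\in RV_{-\alpha}$, $\alpha>0$, and $\max_{i\neq j}|\rho_{ij}|<1$.*

*(C2) There is a function $A(t)\to0$ such that, for $i\ne j$, the difference*
$$D_t(x,y)=t^{-1}P\big(1-F_i(X_i)\le tx,\ 1-F_j(X_j)\le ty\big)-\lambda(x,y,\alpha,\rho_{ij})$$
*satisfies $D_t(x,y)/A(t)\to b_{ij}(x,y)$ as $t\downarrow0$. The limit exists for all $x,y\geq0$, is uniform on $x^2+y^2=1$, and is not constant.*

*(C3) $k\to\infty$, $k/n\to0$ and $\sqrt kA(k/n)\to0$.*

*(C4) For all $i<j$, $0<W(I_{ij})<\infty$ and $0<\int_{I_{ij}}m^{-1/2}\,dW^*<\infty$.*

*(C5) If some $\rho_{ij}\le0$, then $W$ vanishes in neighbourhoods of $0$ and $\pi/2$.*

*Then the estimator is defined with probability tending to one, and*
$$\sqrt k\,(\widehat\rho^\lambda_{ij}-\rho_{ij})_{i<j}\ \xrightarrow{d}\ (\mathcal R_{ij}(B))_{i<j}\sim\mathcal N_{d(d-1)/2}(\mathbf 0,\boldsymbol\Gamma_\lambda).$$
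*With $\mathcal A=\mathcal A(B)$, $\mathcal D_{ij}=\langle\widetilde B_{ij}/\lambda_r\rangle_{I_{ij},W^*}$ and $c_{ij}=-\langle\lambda_a/\lambda_r\rangle_{I_{ij},W^*}$, the entries of $\boldsymbol\Gamma_\lambda$ are*
$$\gamma^\lambda_{ij,pq}=c_{ij}c_{pq}E\mathcal A^2+c_{ij}E(\mathcal A\mathcal D_{pq})+c_{pq}E(\mathcal A\mathcal D_{ij})+E(\mathcal D_{ij}\mathcal D_{pq}).\tag{3.2}$$

**Remark 3.4.** (i) Conditions (C1)–(C3) are those of KK. Continuity of the margins is implicit there. So is the existence of the limit in (C2) off the unit circle, where their Remark 4.17 evaluates it.

(ii) KK take $W^*$ with a density bounded on each $I_{ij}$, and their formulas divide by $W(I_{ij})$ and $W^*(I_{ij})$. Since $m^{-1/2}$ is Lebesgue integrable, (C4) covers all such weights. It also covers the discrete weights used in their simulations.

(iii) The $\alpha$-derivative of the inverse of $\lambda$ with respect to $r$ is $-\lambda_a/\lambda_r$. Hence the terms of (3.2) are those in (4.17)–(4.20) of KK, whose extra factor $1/2$ comes from evaluating the denominators on the unit circle. Two misprints are corrected. The first denominator in their (4.20) must be a $\rho$-derivative, and the integration variables in their (4.19) must be matched with their domains.

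Condition (C5) is absent from KK, but it cannot be weakened.

**Proposition 3.5.** *Assume (C1), $k\to\infty$ and $k/n\to0$. If (C5) fails, then $\widehat\alpha$, and hence $\widehat\rho^\lambda_{ij}$, is undefined with probability at least $1/4-o(1)$.*

## 4 Proofs

We write "whp" for "with probability tending to one". Constants $c,C$ may change from line to line. When one pair $i<j$ is fixed, we drop its indices where possible.

### 4.1 The tail copula and two rates

**Proof of Lemma 2.3:** The derivative in $\varphi$ of the expression in (2.3) is $yf_a(\psi-\varphi)-xf_a(\varphi)$. The ratio
$$\frac{\cos(\psi-\varphi)}{\cos\varphi}=r+\sqrt{1-r^2}\tan\varphi\tag{4.1}$$
increases from $0$ to $\infty$ on the interval in (2.3). So the derivative changes sign once, from negative to positive, at $\varphi_1$. The formula for $\varphi_2$ follows by symmetry.

Since $\varphi_1$ is a stationary point, we may hold it fixed when differentiating $\lambda$. This gives (i), and also
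$$\lambda_r=\frac{xf_a(\varphi_1)}{\sqrt{1-r^2}}=\frac{yf_a(\varphi_2)}{\sqrt{1-r^2}},\qquad \lambda_a=x\,\partial_aS_a(\varphi_1)+y\,\partial_aS_a(\varphi_2).$$

If $\Theta$ has density $f_a$, then $\partial_aS_a(\varphi)=\operatorname{Cov}(I(\Theta>\varphi),\ln\cos\Theta)$. For $\varphi\geq0$ this equals $\frac12\operatorname{Cov}(I(|\Theta|>\varphi),\ln\cos|\Theta|)$. It is therefore zero at $\varphi=0$ and negative on $(0,\pi/2)$. The condition in (ii) says precisely that $\varphi_1,\varphi_2\ge0$. As $\varphi_1+\varphi_2=\psi>0$, (ii) follows.

For (iii), let $y\le x$. Then $\varphi_2\in[\psi-\pi/2,\psi/2]$, which gives the bounds on $\lambda_r$. By Cauchy–Schwarz, $|\partial_aS_a|\le C\sqrt{S_a}$, so $|\lambda_a|\le C\sqrt\lambda\le C\sqrt m$. ∎

**Lemma 4.1.** *(i) Under (C1), $\widehat\rho^\tau-\rho=O_p(n^{-1/2})$.*

*(ii) Under (C1) and (C2), $|A|$ is asymptotic to a function as in (F2) with nonnegative index, and $\sup_{1\le|z|\le2}|D_t(z)|=O(|A(t)|)$.*

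**Proof:** (i) The difference of two independent copies of (2.1) is again of that form. Its components have opposite signs with probability $\psi/\pi$. Hence $E\widehat\tau=1-2\psi/\pi$, which is the arcsine law of Lindskog, McNeil, and Schmock (2003). Terms of $\widehat\tau$ with disjoint indices are independent, so its variance is $O(1/n)$.

(ii) Choose $z_0$ with $b(z_0)\ne0$. Then $|A(t)|$ is asymptotic to the continuous function $|D_t(z_0)/b(z_0)|$. The identity $D_t(cz)=cD_{ct}(z)$ gives
$$A(ct)/A(t)\to b(cz_0)/(c\,b(z_0)).$$
This limit is finite for both $c$ and $1/c$, so it is nonzero. The index is nonnegative because $A\to0$. On the unit circle, $b$ is a uniform limit of bounded functions, so $D_t=O(|A(t)|)$ uniformly there. The same identity and (F2) extend this bound to $1\le|z|\le2$. ∎

### 4.2 Linearization in one direction

Assume (C1)–(C3) throughout Sections 4.2–4.4. Put $V_{li}=(n/k)(1-F_i(X_{li}))$ and
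$$N(\boldsymbol x)=\frac1k\sum_{l=1}^nI(\boldsymbol V_l\le\boldsymbol x),\qquad B_n=\sqrt k\,(N-EN).$$
For a fixed pair let
$$\xi_n(\theta)=\sqrt k\,\big(\widehat\lambda(\theta)-\lambda(\theta,\alpha,\rho)\big),\qquad \eta_n(\theta)=\widetilde{(B_n)}_{ij}(\theta).$$
For large $n$, $EN_i(x)=x$ on bounded sets. Also $EN_{ij}=\lambda+D_{k/n}$, and the last term is uniformly $o(k^{-1/2})$ on $1\le|z|\le2$.

**Lemma 4.2.** *The second moments of $\xi_n(\theta)$ and $\eta_n(\theta)$ are bounded uniformly in $\theta$ and large $n$. Moreover,*
$$E|\xi_n(\theta)-\eta_n(\theta)|\to0\ \text{ for each }\theta,\qquad \sup_\theta|\widehat\lambda(\theta)-\lambda(\theta,\alpha,\rho)|\xrightarrow{P}0.$$

**Proof:** Write $(x,y)=(x_\theta,y_\theta)$. Let $\widehat x$ be the $(\lfloor kx\rfloor+1)$-th smallest of the $V_{li}$, and define $\widehat y$ likewise. Almost surely,
$$\widehat\lambda(\theta)=N_{ij}(\widehat x,\widehat y),\qquad |N_i(\widehat x)-x|\le1/k,\qquad|N_j(\widehat y)-y|\le1/k.\tag{4.2}$$
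Moving one argument changes the joint count by at most the change in the marginal count. Hence
$$\sqrt k\,|\widehat\lambda(\theta)-N_{ij}(x,y)|\le|B_{n,i}(x)|+|B_{n,j}(y)|+2/\sqrt k.$$
Each of $B_{n,i}(x)$, $B_{n,j}(y)$ and $B_{n,ij}(x,y)$ has variance at most $\sqrt2$. This proves the moment bounds. The same counting inequality gives
$$|\widehat\lambda(\theta)-\widehat\lambda(\theta')|\le|x_\theta-x_{\theta'}|+|y_\theta-y_{\theta'}|+2/k,$$
so uniform consistency follows from consistency on a finite grid.

Now fix $\theta$ and consider
$$\Delta_n(s,t)=\sqrt k\,\big(N_{ij}(x+s/\sqrt k,\,y+t/\sqrt k)-N_{ij}(x,y)\big),$$
$$\Delta_n^i(s)=\sqrt k\,\big(N_i(x+s/\sqrt k)-N_i(x)\big).$$
Their means tend to $s\lambda_x+t\lambda_y$ and to $s$, respectively. Their variances are at most $(|s|+|t|)/\sqrt k$. Both functions are nondecreasing. By Chebyshev's inequality and (F1), they converge to these limits locally uniformly, in probability.

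Let $\widehat s=\sqrt k(\widehat x-x)$. By (4.2),
$$\Delta^i_n(\widehat s)=-B_{n,i}(x)+O(k^{-1/2})=O_p(1).$$
Since $\Delta_n^i$ is nondecreasing and $\Delta^i_n(\pm C)\to\pm C$ for every $C$, this forces $\widehat s=O_p(1)$. Therefore $\widehat s=-B_{n,i}(x)+o_p(1)$. In the same way $\widehat t=\sqrt k(\widehat y-y)=-B_{n,j}(y)+o_p(1)$. Consequently
$$\xi_n(\theta)=B_{n,ij}(x,y)+\Delta_n(\widehat s,\widehat t)+o(1)=\eta_n(\theta)+o_p(1).$$
The bound on second moments turns this into convergence in mean. ∎

### 4.3 Inversion and averaging

The two inversions can be treated together. Let $s$ be the parameter solved for and $v$ the parameter plugged in, with true values $s_0$ and $v_0$:

| | $s$ | $v$ | $\widehat v$ | $\widetilde s$ | $\widehat I$ |
|---|---|---|---|---|---|
| first inversion | $a$ | $r$ | $\widehat\rho^\tau$ | $\widetilde\alpha$ | $\widehat Q\cap\widehat Q^*$ |
| second inversion | $r$ | $a$ | $\widehat\alpha$ | $\widetilde\rho$ | $\widehat U\cap\widehat U^*$ |

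**Lemma 4.3.** *Suppose $\zeta_n=\sqrt k(\widehat v-v_0)=O_p(1)$. Then $\widehat I\subset I$ whp, and each fixed $\theta\in I$ lies in $\widehat I$ whp. If $\omega$ is a finite nonzero measure on $I$, carried by a compact subset of $(0,\pi/2)$, then*
$$\sqrt k\,\big(\langle\widetilde s\rangle_{\widehat I,\omega}-s_0\big)=\langle e_n\rangle_{I,\omega}+o_p(1),\qquad e_n=\frac{\eta_n-\lambda_v\zeta_n}{\lambda_s}.$$

**Proof:** Take a compact set $K\subset\overline I\cap(0,\pi/2)$ that carries $\omega$ and contains $\pi/4$ and the given $\theta$. By Lemma 2.3(ii) there is $\delta>0$ such that $\lambda_s$ has constant sign and is bounded away from zero, for directions in $K$ and parameters within $\delta$ of the true ones.

By uniform consistency, whp and throughout $K$, $\widehat\lambda(\theta)$ lies strictly between the values of $\lambda$ at $(s,v)=(s_0\pm\delta,\widehat v)$. So the defining equation has exactly one root $s^\circ(\theta)$ in $(s_0-\delta,s_0+\delta)$. As $\delta$ may be taken arbitrarily small, $s^\circ\to s_0$ uniformly on $K$, in probability. The mean value theorem gives
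$$\xi_n=(\lambda_s+o_p(1))\sqrt k(s^\circ-s_0)+(\lambda_v+o_p(1))\zeta_n,$$
and hence
$$|\sqrt k(s^\circ-s_0)-e_n|\le C|\xi_n-\eta_n|+o_p(1)\,(|\xi_n|+|\zeta_n|),\tag{4.3}$$
with all $o_p$-terms uniform on $K$.

We now identify this root with the estimator. In the first inversion, $\sup_Ka_0<\alpha+\delta$ whp. The function $\lambda(\theta,\cdot,\widehat\rho^\tau)$ is then strictly decreasing on the overlapping intervals $[\alpha-\delta,\alpha+\delta]$ and $(a_0,\infty)$, hence on their union. In the second inversion, $\lambda(\theta,\widehat\alpha,\cdot)$ is strictly increasing everywhere. Thus whp, for all $\theta\in K$,
$$\theta\in\widehat Q\iff\ell(\theta)<s^\circ(\theta)L(\widehat\rho^\tau),\qquad\text{respectively}\qquad \theta\in\widehat U\iff\ell(\theta)<\widehat\alpha L(s^\circ(\theta)),$$
and $\widetilde s=s^\circ$ at these points.

These two thresholds, and those defining $\widehat Q^*$ and $\widehat U^*$, tend in probability to $\alpha L(\rho)$. So each fixed $\theta\in I$ lies in $\widehat I$ whp. The inclusion $\widehat I\subset I$ is trivial if $\rho\le0$. If $\rho>0$, then (4.3) at $\pi/4$ shows that the starred threshold is
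$$(1-k^{-1/4})\big(\alpha L(\rho)+O_p(k^{-1/2})\big),$$
which is below $\alpha L(\rho)$ whp.

Finally we integrate. Lemma 4.2 and dominated convergence give $E\int|\xi_n-\eta_n|\,d\omega\to0$, so the right side of (4.3) has integral $o_p(1)$. Dominated convergence also gives $E\omega(I\setminus\widehat I)\to0$. Since $\int e_n^2\,d\omega=O_p(1)$, Cauchy–Schwarz yields $\int_{I\setminus\widehat I}|e_n|\,d\omega=o_p(1)$. This proves the expansion. ∎

**Proof of Theorem 3.3 when $W^*$ stays away from the axes:** Suppose that on each $I_{ij}$ the measure $W^*$ is carried by a compact subset of $(0,\pi/2)$. This is automatic if all $\rho_{ij}>0$. By (C5), $W$ has the same property.

In the first inversion $\zeta_n=o_p(1)$, by Lemma 4.1(i) and $k/n\to0$. Applying Lemma 4.3 to the two inversions in turn gives
$$\sqrt k(\widehat\alpha-\alpha)=\mathcal A(B_n)+o_p(1),\qquad \sqrt k(\widehat\rho^\lambda_{ij}-\rho_{ij})=\mathcal R_{ij}(B_n)+o_p(1).$$

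By linearity, $(\mathcal R_{ij}(B_n))_{i<j}$ is a sum of $n$ independent centered vectors, each bounded by $C/\sqrt k$. At the points that enter (3.1),
$$EB_n(\boldsymbol x)B_n(\boldsymbol y)=EN(\boldsymbol x\wedge\boldsymbol y)-\frac kn\,EN(\boldsymbol x)\,EN(\boldsymbol y)\ \to\ \lambda^{\boldsymbol X}(\boldsymbol x\wedge\boldsymbol y)$$
boundedly. So the covariance matrix of the sum converges to that of $(\mathcal R_{ij}(B))_{i<j}$, and Lindeberg's theorem gives the normal limit. Formula (3.2) follows from $\mathcal R_{ij}(B)=\mathcal D_{ij}+c_{ij}\mathcal A$. ∎

### 4.4 Weights that reach the axes

This subsection is needed only if some $\rho_{ij}\le0$ and $W^*$ has mass arbitrarily close to $0$ or $\pi/2$. In that case $\lambda_r$ tends to zero at the ends of $I_{ij}$, so the lower bounds used in KK fail. We show that the ends contribute little.

The first step is a sharper bias bound. Its proof is a quantitative form of the argument behind the theorem of Choquet and Deny (1960). We use the theorem of Prokhorov (1952): standardized sums of iid variables with a density and finite variance converge to the normal law in total variation.

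**Lemma 4.4.** *For small $t$, $|D_t(x,y)|\le C|A(t)|\sqrt y$ whenever $0<y\le1\le x\le2$.*

**Proof:** *Wedges.* In the notation of (2.1), put
$$T(u,\varphi)=P(G_0\cos\Phi>u,\ \varphi<\Phi<\pi/2).$$
Splitting according to whether $\Phi>\varphi$ gives, for $u,v>0$,
$$P(Z_i>u,Z_j>v)=\min_{\psi-\pi/2\le\varphi\le\pi/2}\{T(u,\varphi)+T(v,\psi-\varphi)\}.\tag{4.4}$$
Indeed, each sum is an upper bound, and equality holds where (4.1) equals $v/u$.

For $0<\varphi<\pi/2$ we have
$$T(u,\varphi)=\int_0^{\cos\varphi}\bar H(u/\tau)\,\mu_\varphi(d\tau),\qquad \mu_\varphi(d\tau)=\frac{\tau\sin\varphi\,d\tau}{\pi(1-\tau^2)\sqrt{\cos^2\varphi-\tau^2}}.\tag{4.5}$$
By conditioning and scaling it suffices to check this for $G_0=1$. Then both sides vanish for $u\ge\cos\varphi$. For smaller $u$ both have derivative $-1/(2\pi\sqrt{1-u^2})$, because
$$\int_a^b\frac{dz}{(1-z)\sqrt{(z-a)(b-z)}}=\frac\pi{\sqrt{(1-a)(1-b)}},\qquad 0\le a<b<1.$$
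Letting $u\downarrow0$ in (4.5) shows that $\mu_\varphi$ has mass at most $1$. Integrating the case $G_0=1$ against $u^{\alpha-1}du$ gives $\int\tau^\alpha d\mu_\varphi=S_\alpha(\varphi)$.

*A rate for the margin.* Put $h(\sigma)=e^{\alpha\sigma}\bar H(e^\sigma)$ and $q(\sigma)=|A(\bar H(e^\sigma))|\,h(\sigma)$. By Potter's bound, for every $\varepsilon>0$ and all large $\sigma$,
$$h(\sigma+s)\le2e^{\varepsilon s}h(\sigma),\qquad q(\sigma+s)\le Ce^{\varepsilon s}q(\sigma),\qquad s\ge0.\tag{4.6}$$
For a finite measure $\nu$ on $[0,\infty)$ write $\nu f(\sigma)=\int f(\sigma+s)\,\nu(ds)$. If $\nu$ has an exponential moment, then $f=O(q)$ implies $\nu f=O(q)$ as $\sigma\to\infty$.

Let $\nu$ be the law of $-\ln\tau$ under $\tau^\alpha\mu_{\psi/2}(d\tau)/S_\alpha(\psi/2)$. It has a density and an exponential moment. By (4.4) with $u=v$ and (4.5), the bound $D_t(1,1)=O(|A(t)|)$ says that
$$\nu h-h=O(q).$$

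Let $\bar\nu$ be the mean of $\nu$, and let $\nu_1$ have density $\nu((s,\infty))/\bar\nu$. For $b\in[0,1]$ put $g=h(\cdot+b)-h$. Uniformly in $b$, we have $\nu g-g=O(q)$ and, by Fubini's theorem,
$$\nu_1g(\sigma)=\bar\nu^{-1}\int_0^b(\nu h-h)(\sigma+s)\,ds=O(q(\sigma)).$$
For each fixed $p$ it follows that $g=\chi g+O(q)$, where $\chi=\nu^{*p}-\nu^{*p}*\nu_1$.

By Prokhorov's theorem, the total variation distance between $\nu^{*p}$ and any fixed translate of it tends to zero as $p\to\infty$. Averaging over $\nu_1$, we may choose $p$ and then $\varepsilon>0$ such that $\int e^{\varepsilon s}|\chi|(ds)\le1/2$. For large $\sigma$, the quantity $M=\sup_{s\ge0}e^{-\varepsilon s}|g(\sigma+s)|$ is finite by (4.6), and it satisfies $M\le M/2+Cq(\sigma)$. Thus $g=O(q)$ uniformly in $b$. Summing over unit steps gives
$$|h(\sigma+s)-h(\sigma)|\le Ce^{\alpha s/2}q(\sigma),\qquad s\geq 0.\tag{4.7}$$

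*Conclusion.* Put $t=\bar H(u)$ with $u$ large. By (4.5), (4.7) and Cauchy–Schwarz,
$$|T(u,\varphi)-tS_\alpha(\varphi)|\le Ct|A(t)|\int\tau^{\alpha/2}d\mu_\varphi\le Ct|A(t)|\sqrt{S_\alpha(\varphi)}.$$
The outer inequality extends to all $\varphi\in[-\pi/2,\pi/2]$, since $T(u,\varphi)+T(u,-\varphi)=t$ and $S_\alpha(\varphi)+S_\alpha(-\varphi)=1$. Hence
$$\big|\sqrt{T(u,\varphi)}-\sqrt{tS_\alpha(\varphi)}\big|\le C|A(t)|\sqrt t.$$

Let $t'=\bar H(v)\le t$. Then $|A(t')|\sqrt{t'}\le C|A(t)|\sqrt t$ by Potter's bound. By the triangle inequality in $\mathbb R^2$, the square roots of the minimum (4.4) and of $\lambda(t,t',\alpha,\rho)$ differ by at most $C|A(t)|\sqrt t$. Both quantities are at most $t'$, so they differ by at most $C|A(t)|\sqrt{tt'}$. Replacing $(t,t')$ by $(tx,ty)$ proves the lemma. ∎

**Lemma 4.5.** *For large $n$, $E|\xi_n(\theta)|\le C\sqrt{m(\theta)}$ whenever $1/k\le m(\theta)\le1/2$.*

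**Proof:** By symmetry let $m=y_\theta=y$, so that $x=x_\theta\in[1.3,1.5]$. Put $\Lambda=EN_{ij}$. By (4.2), variance bounds and Lemma 4.4, each of
$$N_{ij}(\widehat x,\widehat y)-N_{ij}(\widehat x,y),\qquad N_{ij}(x,y)-\Lambda(x,y),\qquad\Lambda(x,y)-\lambda(x,y,\alpha,\rho)$$
has mean absolute value at most $C\sqrt{y/k}$.

It remains to bound $N_{ij}(\widehat x,y)-N_{ij}(x,y)$. Let $x'$ be the $(\lfloor kx\rfloor+1)$-th smallest of $V_{2i},\dots,V_{ni}$. It is independent of $\boldsymbol V_1$, and $V_{1i}\le\widehat x$ if and only if $V_{1i}<x'$. By exchangeability,
$$E|N_{ij}(\widehat x,y)-N_{ij}(x,y)|\le E|\Lambda(x',y)-\Lambda(x,y)|.$$
Since $kx'/n$ is a uniform order statistic, $E(x'-x)^2\le C/k$. If $x'\in[1,2]$, the difference on the right is at most $y|x'-x|+C\sqrt{y/k}$, by Lemma 4.4 and $\lambda_x\le y/x$. Otherwise it is at most $y$, and this case has probability $O(1/k)$. The expectation is therefore at most $C\sqrt{y/k}$. ∎

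**Proof of Theorem 3.3 in general:** The expansion of $\widehat\alpha$ does not involve $W^*$, so $\zeta_n=\sqrt k(\widehat\alpha-\alpha)=O_p(1)$. Lemma 4.3 and dominated convergence give $W^*(\widehat I)\to W^*(I)$ in probability, where $\widehat I=\widehat U\cap\widehat U^*$.

We use Lemma 2.3(iii), monotonicity in $r$, and $|\widetilde\rho-\rho|\le2$. They show that whp, for all $\theta\in\widehat U$,
$$c\,m\,|\widetilde\rho-\rho|\le|\lambda(\theta,\widehat\alpha,\widetilde\rho)-\lambda(\theta,\widehat\alpha,\rho)|\le\big(|\xi_n|+C\sqrt m\,|\zeta_n|\big)/\sqrt k.$$
Where $m<1/k$ we use instead $\sqrt k|\widetilde\rho-\rho|\le2m^{-1/2}$. For $\delta\le 1/2$ put $\kappa(\delta)=\int_{I\cap\{m<\delta\}}m^{-1/2}dW^*$. Then whp
$$\sqrt k\int_{\widehat I\cap\{m<\delta\}}|\widetilde\rho-\rho|\,dW^*\le C(1+|\zeta_n|)\kappa(\delta)+C\int_{I\cap\{1/k\le m<\delta\}}\frac{|\xi_n|}m\,dW^*.$$
By Lemma 4.5 the last term has mean at most $C\kappa(\delta)$, and $\kappa(\delta)\to0$ by (C4). So the left side tends to zero in probability as first $n\to\infty$ and then $\delta\to0$.

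For each small $\delta$, the case already proved applies to the restriction of $W^*$ to $\{m\geq\delta\}$. Lemma 2.3(i) gives $(E\widetilde B(\theta)^2)^{1/2}\le3\sqrt m$. Together with Lemma 2.3(iii), this bounds the $L^2$-norm of the integrand of $\mathcal R_{ij}(B)$ by $Cm^{-1/2}$. Hence $\mathcal R_{ij}(B)$ exists, and the truncated Gaussian limits converge to it in $L^2$ as $\delta\to0$. The truncation error is asymptotically negligible, so the untruncated estimator has this limit, jointly in all pairs (Billingsley, 1999, Theorem 3.2). ∎

### 4.5 Necessity of (C5)

**Proof of Proposition 3.5:** Let $\rho_{ij}\le0$, and suppose that $W$ charges every interval $(0,\delta)$. The other endpoint is symmetric. The estimators depend only on ranks, so we may take $\boldsymbol X_l=\boldsymbol Z_l$. Let $l^*$ be the index maximizing $Z_{lj}$. We claim that
$$P(Z_{l^*i}\le0,\ \widehat\tau_{ij}\le0)\ge1/4-o(1).$$

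If $\rho_{ij}<0$, then whp $\widehat\tau_{ij}<0$ and $Z_{l^*j}>0$. Given the $j$-th coordinates, $Z_{l^*i}-\rho_{ij}Z_{l^*j}$ is symmetric, and the claim follows.

If $\rho_{ij}=0$, then $P(\widehat\tau_{ij}\le0)\ge1/2$ by symmetry. Changing the sign of $Z_{l^*i}$ preserves the law of these two coordinates of the sample. A change from positive to negative cannot increase $\widehat\tau_{ij}$. This gives the claim again.

Whp more than $2k+1$ of the $Z_{li}$ are positive. If $ky_\theta<1$, only the observation $l^*$ can contribute to $\widehat\lambda_{ij}(\theta)$, and on the above event it then does not. Thus $\widehat\lambda_{ij}=0$ on an interval of positive $W$-measure. Since $L(\widehat\rho^\tau_{ij})=\infty$, this interval lies in $\widehat Q_{ij}\cap\widehat Q^*_{ij}$, unless $\widetilde\alpha_{ij}(\pi/4)$ is already undefined. But $\lambda(\theta,a,\widehat\rho_{ij}^\tau)>0$ for every finite $a$, as $\widehat\rho_{ij}^\tau>-1$ whp. So the equation defining $\widetilde\alpha_{ij}$ has no solution on that interval. ∎
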